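# The Exact Smoothness Threshold for Learning Bayesian Network Structures with Histogram Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study Bayesian network structure learning when continuous variables are scored by mixtures of histograms. Suzuki stated that such a method is strongly consistent for every density, but no method can be. We replace his ratio of joint scores by conditional scores and determine exactly how much smoothness they need. If a vertex has $d$ continuous parents, the choice of its parent set is strongly consistent for all positive $s$-Hölder densities if and only if
$$s\ge s_d:=\frac{\sqrt{2d^2+1}-1}{2d}.$$
In particular, $s\ge 1/\sqrt2$ suffices in every dimension. The threshold is the same for a closed-form Bayesian score and for every penalty per parameter from $(1+\epsilon)\log\log n$ to $o(n)$, so the Hannan–Quinn principle holds for continuous variables. The original ratio can fail for every $s<1$, even when the variables are independent. Finally, with more steeply decreasing mixture weights, maximizing the posterior probability over all graphs is strongly consistent for all positive faithful Hölder densities, whatever the exponent, and takes $O(n\log n)$ time.

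**Keywords:** posterior probability; strong consistency; minimum description length; Hannan–Quinn principle; Hölder continuity; Bayesian network

## 1. Introduction

This paper concerns the almost sure recovery of a Bayesian network from examples when some variables are continuous.

A Bayesian network (BN) on $X^{(1)},\dots,X^{(N)}$ is a directed acyclic graph (DAG) whose parent sets $\pi(i)$ factorize the joint density as $\prod_i f(x^{(i)}\mid x^{\pi(i)})$. A decision based on $n$ independent examples is *strongly consistent* if, with probability one, it is wrong for only finitely many $n$. The basic decision is whether $X$ needs $Y$ as a parent in addition to $Z$, that is, whether the conditional independence (CI) relation $X\perp\!\!\!\perp Y\mid Z$ fails.

When the variables take finitely many values, comparing marginal likelihoods under Dirichlet priors is strongly consistent. For continuous variables, Suzuki [1] computes the Krichevsky–Trofimov measure [2] for each quantization and mixes over the quantizations, following Ryabko [3]. With the resulting measures $g$ and a prior probability $p$, he accepts CI when
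$$p\,g(x^n,z^n)\,g(y^n,z^n)\ge(1-p)\,g(x^n,y^n,z^n)\,g(z^n).\tag{1}$$
Theorems 4 and 5 of [1] state that (1) is strongly consistent for every density, and that it remains so with the Hannan–Quinn penalty [4]. The proof applies the discrete result to each quantization. However, CI does not survive the quantization of $Z$. In fact, Sutherland [5], extending the hardness theorem of Shah and Peters [6], has shown that no CI test is consistent for all bounded densities. The question is therefore for which densities a score of this kind is consistent.

Several positive results are known for other methods. Neykov *et al.* [7], Györfi *et al.* [8] and Boeken *et al.* [9] give consistent CI tests under Lipschitz or equicontinuity assumptions. These tests are calibrated to the assumed regularity, and they do not maximize a posterior probability. The closest work is that of Aragam [10], who proves the consistency of a greedy search driven by posterior odds. He assumes positive Lipschitz conditional densities, constructs priors on that class, and remarks that Hölder classes can be treated as well. Ghosal *et al.* [11] give general sufficient conditions for the consistency of nonparametric Bayes factors. Friedman and Goldszmidt [12] choose quantizations for BNs by description length. None of these works determines when a histogram mixture selects the correct structure.

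We mix *conditional* histograms, and accept CI when
$$p\,g(x^n\mid z^n)\ge(1-p)\,g(x^n\mid y^n,z^n).\tag{2}$$
The score uses no knowledge of the smoothness. Suppose that $Z$ has $d$ continuous coordinates, that the density is bounded away from zero and infinity, and that $f_{XZ}$ and $f_{YZ}$ are Hölder in $z$ with exponents $s,t\in(0,1]$. Our main result (Theorems 1 and 2) is that (2) is strongly consistent for all such densities if and only if
$$d\,s(s+t)+2t\ge d.\tag{3}$$
For $s=t$, this reads $s\ge s_d$, where $s_1=(\sqrt3-1)/2$, $s_2=1/2$ and $s_d\uparrow1/\sqrt2$. Above the threshold, the Hannan–Quinn penalty is enough. Below it, no larger $o(n)$ penalty per parameter helps.

We prove two further results. The change from (1) to (2) is needed, because (1) can fail for every $s<1$ (Theorem 3). The threshold can be removed by letting the mixture weights depend steeply on the number of edges (Theorem 4). This gives one explicit prior whose posterior finds the correct equivalence class, among all DAGs, for every Hölder exponent at once.

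Some ingredients are familiar. The dependence created by quantization is a product of two approximation errors, as in [6,7]. A nonconstant function cannot be approximated arbitrarily fast by step functions, which is called saturation [13]. Oscillating perturbations and Baire category arguments appear in [5,9]. What is new is a sharp comparison between the gain from a false parent and the gain from refining the true parents (Proposition 3), together with the staircase construction that attains it.

Section 2.1 recalls the discrete case, and Section 2.2 defines the scores and bounds their fluctuations. Section 3.1 proves consistency, Section 3.2 proves the converse, and Section 3.3 treats maximization over all DAGs. Section 4 concludes the paper, and the Appendix proves Proposition 3.

## 2. Preliminaries

Logarithms are natural. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n$ or on the quantization.

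### 2.1. Conditional Scores for Discrete Variables

Let $X$ take $\alpha\ge2$ values and $U$ take $\gamma\ge1$ values. Let $n_{av}$ count the examples with $(X,U)=(a,v)$, and let $n_v=\sum_an_{av}$. Independent Dirichlet$(1/2)$ priors on the laws of $X$ given $U=v$ yield the marginal likelihood [2,14]
$$Q(x^n\mid u^n)=\prod_v\frac{\Gamma(\alpha/2)\prod_a\Gamma(n_{av}+1/2)}{\Gamma(1/2)^\alpha\,\Gamma(n_v+\alpha/2)} .$$
Stirling's formula gives $\log\Gamma(x+\frac12)=x\log x-x+O(1)$ for $x\ge0$, and $\log\Gamma(x)=(x-\frac12)\log x-x+O(1)$ for $x\ge1$. Hence, uniformly in the counts,
$$0\le R:=\sum_{a,v}n_{av}\log\frac{n_{av}}{n_v}-\log Q=\frac{\alpha-1}2\sum_v\log\Big(1+\frac{n_v}\alpha\Big)+O(\alpha\gamma).\tag{4}$$

We also need the discrete Hannan–Quinn bound.

**Proposition 1** ([1], Theorem 1)**.** *Let $X,Y,Z$ take $\alpha,\beta,\gamma$ values with positive joint probabilities, and let $X\perp\!\!\!\perp Y\mid Z$. With probability one, $n$ times the empirical conditional mutual information is at most $(1+o(1))(\alpha-1)(\beta-1)\gamma\log\log n$.*

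This is the law of the iterated logarithm applied to each of the $(\alpha-1)(\beta-1)\gamma$ squares in the usual chi-squared expansion.

### 2.2. Conditional Universal Measures for Continuous Variables

Each variable ranges over $[0,1]$ or over a finite set with at least two elements. Densities and the $L^2$ norm $\|\cdot\|$ refer to the uniform probability measure on the product space. We assume throughout that
$$1/B\le f\le B\quad\text{for some unknown }B.\tag{5}$$

At level $k\ge1$, a continuous variable is quantized into $2^k$ equal intervals. Discrete variables are left as they are. Let $X$ and $U$ be disjoint groups of variables, where $U$ may be empty. A *resolution* $\kappa$ for $(X\mid U)$ assigns a level to each continuous variable in them. If $X$ then has $\alpha$ cells and $U$ has $\gamma$ cells, we put
$$m_\kappa=\alpha\gamma,\qquad D_\kappa=(\alpha-1)\gamma\ge m_\kappa/2 .$$
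Note that $\sum_\kappa1/m_\kappa<\infty$. From the quantized examples, define
$$g_\kappa=\alpha^nQ,\qquad \hat L_\kappa=\sum_{a,v}n_{av}\log\frac{\alpha n_{av}}{n_v},\qquad R_\kappa=\hat L_\kappa-\log g_\kappa .$$

The *Bayesian score* is
$$g(x^n\mid u^n)=\sum_\kappa w_\kappa g_\kappa,\qquad w_\kappa\propto m_\kappa^{-D_\kappa/2},\qquad\sum_\kappa w_\kappa=1 .\tag{6}$$
It is the marginal likelihood of a proper prior that does not depend on $n$. For empty $U$, it is the measure of [1] with a particular choice of weights. The *penalized score* is
$$g(x^n\mid u^n)=\sum_\kappa e^{\hat L_\kappa-D_\kappa\lambda_n},\qquad\text{where}\quad \liminf_{n\to\infty}\frac{\lambda_n}{\log\log n}>1,\quad\lambda_n=o(n).\tag{7}$$
The Hannan–Quinn choice is $\lambda_n=(1+\epsilon)\log\log n$. For (6), we set $\lambda_n=\frac12\log n$.

Either sum may be truncated to $m_\kappa\le n$. If $X$ and $U$ contain $b$ continuous variables in total, the truncated score takes $O(n\log^bn)$ time. Until Section 3.3, $g$ denotes any one of these scores. We write it as
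$$g=\sum_\kappa e^{S_\kappa},\qquad S_\kappa=\hat L_\kappa-p_\kappa ,$$
with $p_\kappa=\infty$ for omitted terms.

Let $f_\kappa(x\mid u)=\alpha P(X\in a\mid U\in v)$, where $a$ and $v$ are the cells containing $x$ and $u$. Let $f_\infty$ be the true conditional density, and put $L_\kappa=\sum_{i\le n}\log f_\kappa(x_i\mid u_i)$. We say that $\kappa$ *refines* $\kappa'$ if both of its partitions are at least as fine; it may also involve additional conditioning variables. In that case, put
$$\Delta(\kappa,\kappa')=E\log(f_\kappa/f_{\kappa'}),\qquad e_\kappa=\Delta(\infty,\kappa).$$
The variable $V=\log(f_\kappa/f_{\kappa'})$ satisfies $|V|\le4\log B$ and $Ee^{-V}=1$. Therefore
$$\Delta(\kappa,\kappa')=E(e^{-V}-1+V)\asymp EV^2\asymp\|f_\kappa-f_{\kappa'}\|^2,\tag{8}$$
with constants that depend only on $B$.

A statement about the first $n$ examples holds *typically* if the probability that it fails for some $n\ge n_0$ tends to zero as $n_0\to\infty$, uniformly over the densities satisfying (5) with a given $B$. For a fixed density, it then holds for all large $n$ with probability one.

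**Lemma 1.** *Fix $B$ and $\epsilon\in(0,1)$. The following hold typically, simultaneously for all resolutions.*

*(a) $0\le\hat L_\kappa-L_\kappa\le C(m_\kappa+\log\log n)$.*

*(b) If $\kappa$ refines $\kappa'$ and $\Delta=\Delta(\kappa,\kappa')$, then*
$$|L_\kappa-L_{\kappa'}-n\Delta|\le\epsilon n\Delta+C(\log m_\kappa+\log\log n).$$
*This also holds for $\kappa=\infty$, with $m_{\kappa'}$ in place of $m_\kappa$.*

*(c) $p_\kappa\ge(1-o(1))D_\kappa\lambda_n$, and $p_\kappa\le(1+o(1))D_\kappa\lambda_n$ if $m_\kappa\le n$. The $o(1)$ terms are uniform in $\kappa$.*

*(d) $\frac12D_\kappa\log n-Cm_\kappa\log m_\kappa\le R_\kappa\le Cm_\kappa\log n$.*

**Proof.** Write $m=m_\kappa$.

(a) The lower bound holds because $\hat L_\kappa$ is a maximized log-likelihood. By the chain rule, $\hat L_\kappa-L_\kappa\le nK_n$, where $K_n$ is the Kullback–Leibler divergence of the empirical law from the true law on the $m$ cells. Agrawal [15] proved that $Ee^{\theta rK_r}\le(1-\theta)^{-(m-1)}$ for every sample size $r$ and $0\le\theta<1$. The empirical laws form a reverse martingale, and $K_n$ is a convex function of them, as exploited in [16]. Doob's inequality thus gives
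$$P\Big(\sup_{n\ge r}rK_n\ge2x\Big)\le2^me^{-x}.$$
Take $r=2^i$ and $x=2m+2\log i$, and sum over $\kappa$ and $i\ge\lfloor\log_2n_0\rfloor$.

(b) By (8) and the boundedness of $V$, we have $Ee^{\theta(V-\Delta)}\le e^{C_1\theta^2\Delta}$ for $|\theta|\le1$, with some $C_1\ge1$. Apply Ville's maximal inequality with $\theta=\pm\epsilon/C_1$. The probability that the left side ever exceeds $\epsilon n\Delta+C_1x/\epsilon$ is at most $2e^{-x}$. Take $x=2\log m+\log\log n_0$. Each finite $\kappa$ refines at most $Cm$ resolutions, so the union bound is $O(1/\log n_0)$.

(c), (d) For the score (7), part (c) is immediate. For (6), Equation (4) gives
$$p_\kappa=R_\kappa+\tfrac12D_\kappa\log m+O(1)=\frac{\alpha-1}2\sum_v\log(m+\gamma n_v)+O(m).$$
By Jensen's inequality, this is at most $\frac12D_\kappa\log(m+n)+O(m)$, which gives both upper bounds. Chernoff's bound shows that typically $n_v\ge n/(2B\gamma)$ for all cells of all resolutions with $m\le n/\log^2n$. This gives the lower bounds for such $m$. For larger $m$, they follow from $R_\kappa\ge0$ and $\log m\ge\log n-2\log\log n$. □

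We use $\epsilon=1/2$ unless we say otherwise. Since $\lambda_n\to\infty$, Lemma 1 shows that typically
$$S_\kappa\le L_\infty-\tfrac12ne_\kappa-\tfrac13m_\kappa\lambda_n+C\log\log n\quad\text{for all }\kappa.\tag{9}$$
This yields a conditional version of the universality in [1,3].

**Proposition 2.** *With probability one, $\frac1n\log g(x^n\mid u^n)$ and $\frac1n\sup_\kappa S_\kappa$ both converge to $E\log f(X\mid U)$.*

**Proof.** The upper bound follows by summing (9). For fixed $\kappa$, we have $S_\kappa/n\to E\log f(X\mid U)-e_\kappa$. By martingale convergence and (5), $e_\kappa\to0$ as all levels increase. □

## 3. Contributions

### 3.1. Consistency and the Hannan–Quinn Principle

Let $X,Y,Z$ be disjoint groups of variables, with $X$ and $Y$ nonempty, and let $d$ be the number of continuous variables in $Z$. For $s,t\in(0,1]$, let $\mathcal F(s,t)$ consist of the densities that, for some $B$, satisfy (5) and
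$$|f_{XZ}(x,z)-f_{XZ}(x,z')|\le B|z-z'|^s,\qquad|f_{YZ}(y,z)-f_{YZ}(y,z')|\le B|z-z'|^t$$
whenever $z$ and $z'$ have the same discrete coordinates. No regularity in $x$ or $y$ is required.

**Theorem 1.** *Suppose that $ds(s+t)+2t\ge d$ and $f\in\mathcal F(s,t)$. With probability one,*
$$\frac{g(x^n\mid y^n,z^n)}{g(x^n\mid z^n)}\longrightarrow\begin{cases}0&\text{if }X\perp\!\!\!\perp Y\mid Z,\\ \infty&\text{otherwise.}\end{cases}\tag{10}$$
*Thus, (2) is strongly consistent for every $0<p<1$, both for the Bayesian score (6) and for every penalized score (7).*

Write a resolution for $(X\mid Y,Z)$ as $\kappa=(j,k,l)$, where $X,Y,Z$ have $\alpha,\beta,\gamma_l$ cells. Let $\kappa^-=(j,l)$ be the corresponding resolution for $(X\mid Z)$. For $l'\ge l$ coordinatewise, define
$$I_\kappa=\Delta(\kappa,\kappa^-),\qquad A_\kappa(l')=\Delta((j,l'),\kappa^-),\qquad\Phi_\kappa=\sup_{l'\ge l}\frac{\gamma_l}{\gamma_{l'}}A_\kappa(l').$$
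Here, $I_\kappa$ is the conditional mutual information of the quantized variables, which is the gain from adding the parent $Y$. The quantity $\Phi_\kappa$ is the best gain from refining $Z$, relative to the growth in the number of cells. The next proposition says that refining is eventually the better use of parameters.

**Proposition 3.** *Suppose that (3) holds, $f\in\mathcal F(s,t)$ and $X\perp\!\!\!\perp Y\mid Z$. Along any sequence of resolutions with $e_\kappa\to0$ and $I_\kappa>0$, we have $\Phi_\kappa/I_\kappa\to\infty$.*

The proof, which involves no sampling, is in the Appendix.

**Proof of Theorem 1.** If CI fails, Proposition 2 shows that the logarithm of the ratio, divided by $n$, converges to $I(X;Y\mid Z)>0$.

Suppose that CI holds. Fix a sample path on which the conclusions of Lemma 1 and Proposition 2 hold, and on which Proposition 1 holds for every quantization that satisfies its hypothesis. Let $S^*=\sup_{j,l}S_{(j,l)}$. It suffices to find $c>0$ such that, for all large $n$,
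$$S_\kappa\le S^*-c\,m_\kappa\lambda_n\quad\text{for all }\kappa=(j,k,l).$$
Indeed, the ratio is then at most $\sum_\kappa e^{-cm_\kappa\lambda_n}\to0$. If there is no such $c$, there are sample sizes $n\to\infty$ and resolutions $\kappa=\kappa_n$ such that, with $m=m_\kappa$,
$$S_\kappa\ge S^*-o(m\lambda_n).\tag{11}$$
Under CI, $L_\infty$ is the same for $(X\mid Z)$ and $(X\mid Y,Z)$. Proposition 2 gives $S^*\ge L_\infty-o(n)$. Comparing (9) with (11), we obtain $e_\kappa\to0$ and $m\lambda_n=o(n)$.

Suppose that $m$ is bounded along a subsequence. Then we may take $\kappa$ to be constant, so $e_\kappa=0$. Hence, $f_\kappa=f_{X|Z}$ does not depend on $y$, and the quantized variables satisfy CI. By Proposition 1 and Lemma 1(c),
$$S_\kappa-S_{\kappa^-}\le(D_\kappa-D_{\kappa^-})(\log\log n-\lambda_n)+o(\lambda_n)\le-c\lambda_n,$$
which contradicts (11).

Therefore $m\to\infty$, and $m+\log\log n=o(m\lambda_n)$. Since $D_\kappa-D_{\kappa^-}=(\alpha-1)(\beta-1)\gamma_l\ge m/4$, Lemma 1 gives
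$$S_\kappa-S_{\kappa^-}\le\tfrac32nI_\kappa-\big(\tfrac14-o(1)\big)m\lambda_n .$$
Together with (11) and $S^*\ge S_{\kappa^-}$, this implies for large $n$ that
$$nI_\kappa\ge m\lambda_n/7,\qquad S^*-S_{\kappa^-}\le\tfrac32nI_\kappa.\tag{12}$$

Now let $l'\ge l$ and $\rho=\gamma_{l'}/\gamma_l$. If $\alpha\gamma_{l'}\le n$, Lemma 1 gives
$$S^*-S_{\kappa^-}\ge S_{(j,l')}-S_{\kappa^-}\ge\tfrac12nA_\kappa(l')-C\rho m\lambda_n ,$$
so $A_\kappa(l')\le C\rho I_\kappa$ by (12). If $\alpha\gamma_{l'}>n$, then $\rho m>n$, and (12) gives $\rho I_\kappa\ge1/7$. The same bound then holds because $A_\kappa(l')\le4\log B$. Thus, $\Phi_\kappa\le CI_\kappa$ with $I_\kappa>0$ and $e_\kappa\to0$. This contradicts Proposition 3. □

We next apply the theorem to networks with a given ordering of the variables. For a positive continuous density, let $\pi^*(i)$ be the set of predecessors on which $f(x^{(i)}\mid x^{(1)},\dots,x^{(i-1)})$ depends. These sets define the true DAG.

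**Corollary 1.** *Let $f$ be positive and $s$-Hölder in its continuous coordinates. Suppose that each $\pi^*(i)$ contains at most $d\ge1$ continuous variables and that $s\ge s_d$. Give each DAG compatible with the ordering a positive prior probability, and score it by the product of its local scores $g$. Then the normalized score of the true DAG, which is its posterior probability under (6), converges to one almost surely.*

**Proof.** If $\pi\not\supseteq\pi^*(i)$, then $E\log f(X^{(i)}\mid X^\pi)<E\log f(X^{(i)}\mid X^{\pi^*(i)})$, and Proposition 2 applies. If $\pi\supsetneq\pi^*(i)$, apply Theorem 1 with $t=s$, $Z=X^{\pi^*(i)}$ and $Y=X^{\pi\setminus\pi^*(i)}$. In both cases, the local score of $\pi$ divided by that of $\pi^*(i)$ tends to zero. □

### 3.2. Inconsistency below the Threshold

**Theorem 2.** *Suppose that $ds(s+t)+2t<d$, and fix any of the scores of Section 2.2. There is $f\in\mathcal F(s,t)$, with $X,Y$ binary, $Z$ uniform on $[0,1]^d$ and $X\perp\!\!\!\perp Y\mid Z$, for which the ratio in (10) tends to infinity in probability along a subsequence. In particular, the error probability of (2) has limit superior one.*

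We first turn the law of $X$ given $Z$ into a staircase, so that the score stops refining early. We then add a common oscillation to $X$ and $Y$. It is too fine to be worth resolving, but it makes $Y$ a useful predictor of $X$.

**Proof.** The hypothesis implies $s<1$. For $x,y\in\{-1,1\}$, consider the densities
$$f=(1+x\varphi(z))(1+y\psi(z)).$$
Let $\mathcal B$ be the closure, in the Hölder norm of $C^s\times C^t$, of the $C^1$ pairs $(\varphi,\psi)$ with supremum norms below $1/2$. It is a complete metric space. Its members satisfy CI, belong to $\mathcal F(s,t)$, and satisfy (5) with $B=4$.

Let $\mathcal O_M$ be the set of pairs for which, for some $n\ge M$, the ratio exceeds $M$ with probability greater than $1-1/M$. This set is open, because the probability of a fixed event is continuous in $(\varphi,\psi)$. By Baire's theorem, it suffices to show that each $\mathcal O_M$ is dense.

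Fix a $C^1$ pair with supremum norms below $1/2$ such that $\varphi$ depends on every coordinate. Such pairs are dense in $\mathcal B$. We construct $(\varphi_n,\psi_n)\to(\varphi,\psi)$ under which the ratio at sample size $n$ tends to infinity in probability. Lemma 1 applies to these varying densities because it is uniform.

*Parameters.* Put $\nu=n/\lambda_n\to\infty$. Choose integers $q,r$ with
$$2^{q(d+2/s)}\asymp\nu\log^3\nu,\qquad2^{r(d+2s)}\asymp\nu,$$
and set
$$h=2^{-q},\quad\gamma_q=h^{-d},\quad\delta=h^{1/s}\log\nu,\quad\xi=\frac{2^{-rs}}{\log\nu},\quad\zeta=\frac{2^{-rt}}{\log\nu}.$$
Since $s<1$, we have $r-q\to\infty$ and $\delta=o(h)$. Moreover,
$$\nu\delta^2=o(\gamma_q),\qquad\nu\xi^2=o(2^{rd}),\qquad\gamma_q=o(\nu\xi^2\zeta^2).\tag{13}$$
The first two relations are immediate. For the third, $\gamma_q=\nu^{ds/(ds+2)+o(1)}$ and $\nu\xi^2\zeta^2=\nu^{(d-2t)/(d+2s)+o(1)}$, and
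$$\frac{ds}{ds+2}<\frac{d-2t}{d+2s}\iff ds(s+t)+2t<d.$$

*Construction.* Let $T:[0,1]\to[0,1]$ be a nondecreasing $C^1$ map with $T'\le2h/\delta$, of the following form. On each interval of level $q$, it equals the left endpoint, except on a final piece of length $\delta$, where it rises to the right endpoint. Put
$$\tilde\varphi(z)=\varphi(T(z_1),\dots,T(z_d)),\qquad\theta(z)=\prod_{i=1}^d\sin(2\pi2^rz_i),$$
$$\varphi_n=\tilde\varphi+\xi\theta,\qquad\psi_n=\psi\pm\zeta\theta .$$
The sign is chosen below. The function $\tilde\varphi-\varphi$ has supremum norm $O(h)$ and Lipschitz constant $O(h/\delta)$, so its $C^s$ norm is $O(h\delta^{-s})\to0$. The $C^s$ norm of $\xi\theta$ and the $C^t$ norm of $\zeta\theta$ are $O(1/\log\nu)$. Hence, $(\varphi_n,\psi_n)\to(\varphi,\psi)$ in $\mathcal B$.

Let $E_l$ denote averaging over the cells of $l$, and write $q$ also for $(q,\dots,q)$. Decompose $\tilde\varphi=\varphi^\circ+\chi$, where $\varphi^\circ$ equals, on each cell of level $q$, the value of $\varphi$ at its lower corner. Then $|\chi(z)|\le Ch\sum_i1_\Omega(z_i)$, where $\Omega$ is the union of the final pieces. The function $1_\Omega$ has mean $\delta/h$, and its averages at level $l_i\ge q$ are at most $\delta2^{l_i}$. It follows that
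$$\|\chi\|^2\le Ch\delta,\qquad E_q|\chi|\le C\delta,\qquad\|E_l\chi\|^2\le C\delta^2\gamma_l/\gamma_q\quad(l\ge q).\tag{14}$$
Also, $E_l\theta=0$ unless $l_i>r$ for every $i$.

*The score without $Y$.* If $l\ge q$, then (8), (13) and (14) give, uniformly in $l$,
$$n\Delta(l,q)\le Cn\delta^2\gamma_l/\gamma_q+Cn\xi^21\{\gamma_l\ge2^{rd}\}=o(\gamma_l\lambda_n).$$

If instead $l_i<q$ for some $i$, let $l'=\max(l,q)$ coordinatewise. Then $E_{l'}\theta=0$, so $\Delta(l',q)\le Ch\delta=o(h^2)$. On some fixed cube, $|\partial_i\varphi|$ is bounded below. There, $\varphi^\circ$ changes by at least $ch$ between the two halves of each level $q-1$ interval in direction $i$, whereas $E_l\varphi^\circ$ does not change. Thus, $\|\varphi^\circ-E_l\varphi^\circ\|\ge ch$. Since $\|\chi\|=o(h)$, we obtain $\Delta(l',l)\ge ch^2$. Applying Lemma 1(b) to both pairs gives
$$L_l-L_q\le C(\log\gamma_l+\log\gamma_q+\log\log n).$$

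In both cases, Lemma 1 yields $S_l\le L_q-\frac12\gamma_l\lambda_n+C\gamma_q\lambda_n$. Summing over $l$, we find that, with probability tending to one,
$$\log g(x^n\mid z^n)\le L_q+C\gamma_q\lambda_n.\tag{15}$$

*The score with $Y$.* Let $\kappa$ be the resolution for $(X\mid Y,Z)$ at level $q$. By (8), $I_\kappa\asymp\|\mathrm{cov}_q(\varphi_n,\psi_n)\|^2$, where $\mathrm{cov}_q$ is the covariance within each cell. We have
$$\mathrm{cov}_q(\varphi_n,\psi_n)=\mathrm{cov}_q(\varphi_n,\psi)\pm\zeta\{2^{-d}\xi+E_q(\chi\theta)\}.$$
By (13) and (14), $|E_q(\chi\theta)|\le C\delta=o(\xi)$. For at least one sign, therefore, $I_\kappa\ge c\,\xi^2\zeta^2$. With this sign, Lemma 1 gives
$$\log g(x^n\mid y^n,z^n)\ge S_\kappa\ge L_q+c\,n\xi^2\zeta^2-C\gamma_q\lambda_n$$
with probability tending to one. By (15) and the last relation in (13), the ratio tends to infinity in probability. □

The proof shows that failure is generic in $\mathcal B$. We may therefore also require $\varphi$ to depend on all $d$ coordinates. With the ordering $Z_1,\dots,Z_d,Y,X$, this shows that Corollary 1 fails for every $s<s_d$.

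The same staircase defeats the rule (1) in a much larger range. Here, the joint scores are those of Section 2.2 with empty $U$.

**Theorem 3.** *For every $0<s<1$, there are mutually independent $X,Y,Z$, with $X,Y$ fair coins and $Z$ having a positive $s$-Hölder density on $[0,1]$, such that the error probability of (1) has limit superior one.*

**Proof.** Let $Z$ have density $1+\varphi$. We use Baire's theorem as before, in the $C^s$ closure of the $C^1$ functions with mean zero and supremum norm below $1/2$. Fix such a $C^1$ function $\varphi$. Keep $\nu,q,h,\delta$ as above with $d=1$, but choose $r$ and $\xi$ by
$$2^{r(1+2s)}\asymp\nu/\log\nu,\qquad n\xi^2\int_0^1\frac{dz}{1+\varphi(z)}=15\tau,\qquad\text{where }\tau=2^r\lambda_n.$$
Then $r-q\to\infty$ and $\xi=o(2^{-rs})$. Let $\varphi_n$ be $\tilde\varphi+\xi\theta$ minus its mean, so that $\varphi_n\to\varphi$ in $C^s$.

At level $l$, the groups $Z,XZ,YZ,XYZ$ share the histogram density $f_l=1+E_l\varphi_n$, and hence share $L_l$. Their numbers of cells are $2^l$ times $1,2,2,4$, respectively. Uniformly in $l>q$, we have $\Delta(l,q)=(\frac12+o(1))\int(f_l-f_q)^2/f_q$. We also have $E_l\theta=0$ for $l\le r$, $|E_{r+1}\theta|=2/\pi$, and $E_q[(E_l\theta)^2]\le1/2$. Using (14) and $\nu\delta^2=o(2^q)$, we obtain
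$$n\Delta(r+1,q)=\Big(\frac{30}{\pi^2}+o(1)\Big)\tau,\qquad n\Delta(l,q)\le\frac{15}4\tau\,1\{l>r\}+o(2^l\lambda_n).$$

Apply Lemma 1 with $\epsilon=1/20$. For $XZ$ and $YZ$, the penalty at level $l>q$ is at least $(2-o(1))2^l\lambda_n$, while the gain over $L_q$ is at most $(\frac{21}{20}\cdot\frac{15}8+o(1))2^l\lambda_n$. The levels $l\le q$ gain at most $C2^q\lambda_n=o(\tau)$. Thus, both log scores are at most $L_q+o(\tau)$.

Level $q$ gives $\log g(x^n,y^n,z^n)\ge L_q-o(\tau)$. Level $r+1$ gives
$$\log g(z^n)\ge L_q+\Big(\frac{19}{20}\cdot\frac{30}{\pi^2}-2-o(1)\Big)\tau\ge L_q+\tau/2 .$$
Hence, the right side of (1) divided by the left side tends to infinity in probability. □

For these densities, $f_{XZ}$ and $f_{YZ}$ are $s$-Hölder. By Theorem 1, the rule (2) is strongly consistent for them whenever $s\ge(\sqrt3-1)/2$.

### 3.3. Maximizing the Posterior Probability over All Graphs

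We now drop the ordering and allow any prescribed modulus of continuity. We keep the Dirichlet histograms, use a common level for all continuous variables, and change the weights.

Fix integers $1\le k_1<k_2<\cdots$, and put $\Psi_r=4^{Nk_r}$. For a DAG $G$ with $|G|$ edges, let $Q_{G,r}$ be the product, over the vertices $i$, of the quantities $g_\kappa$ for $(X^{(i)}\mid X^{\pi(i)})$ at level $k_r$. Define
$$g_G=\sum_{r\ge1}w_{G,r}Q_{G,r},\qquad w_{G,r}\propto\exp(-\Psi_{r+3|G|}),\qquad\sum_rw_{G,r}=1.\tag{16}$$
This is the marginal likelihood of a fixed prior on the networks with graph $G$. Let $\omega_f$ be the modulus of continuity of $f$ in its continuous coordinates, for the maximum norm. Recall that $f$ is *faithful* to $G^*$ if its CI relations are exactly those implied by $G^*$.

**Theorem 4.** *Let $f$ be positive, faithful to $G^*$, and such that*
$$\omega_f(2^{-k_{r+1}})=O(4^{-Nk_r}).\tag{17}$$
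*For any positive prior probabilities on the DAGs, the posterior probability of the Markov equivalence class of $G^*$ under (16) converges to one almost surely.*

The choice $k_r=r!$ satisfies (17) for every Hölder density, with any positive exponent and any constant. Any other prescribed modulus is covered by a suitable sequence $k_r$.

**Proof.** Let $M_r\le C2^{Nk_r}$ be the total number of cells at level $k_r$, and let $L$ be the true log-likelihood. Let $e_r$ be the divergence of $f$ from its joint histogram at this level. Let $e_r^*$ be the sum of the errors $e_\kappa$ over the vertices of $G^*$. By (8), $e^*_r\le C\omega_f(2^{-k_r})^2$. A product of conditional histograms is a joint histogram, so Lemma 1 gives, for all $G$ and $r$ and all large $n$,
$$\log Q_{G,r}\le L-\tfrac12ne_r+C(M_r+\log\log n),\qquad\log Q_{G^*,r}\ge L-\tfrac32ne_r^*-CM_r\log n.\tag{18}$$
In particular, $\log g_{G^*}\ge L-o(n)$. We show that $g_G/g_{G^*}\to0$ whenever $G$ is not equivalent to $G^*$.

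If $f$ does not factorize according to $G$, apply Lemma 1(a),(b) at each vertex. Since $\sum_rw_{G,r}e^{CM_r}<\infty$,
$$\limsup\tfrac1n\log g_G\le\sum_iE\log f(X^{(i)}\mid X^{\pi(i)})<E\log f,$$
which suffices.

Suppose that $f$ factorizes according to $G$. By faithfulness, every CI relation implied by $G$ is implied by $G^*$. Chickering ([17], Theorem 4) proved that $G$ is then obtained from $G^*$ by edge additions and reversals of covered edges. Such a reversal preserves the equivalence class, the number of edges and the number of parameters. An addition increases both numbers. Therefore $|G|>|G^*|$ and $D_{G,r}>D_{G^*,r}$, where $D_{G,r}$ is the number of parameters at level $k_r$.

*Case 1: $f$ does not depend on any continuous coordinate.* All the histograms are exact. Lemma 1(a),(d) gives
$$\log Q_{G,r}\le L-\tfrac12D_{G,1}\log n+C(M_r\log M_r+\log\log n).$$
By (4), $\log Q_{G^*,1}\ge L-\frac12D_{G^*,1}\log n-C$. Since $M_r\log M_r=o(\Psi_r)$, we obtain $g_G/g_{G^*}\le Cn^{-1/2}(\log n)^C\to0$.

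*Case 2: $f$ depends on a continuous coordinate.* By continuity, every $e_r$ is positive. Along some segment in that direction, $f$ changes by a fixed amount. Hence, on the closure of some cell of level $k_r$, there is a point where $f$ differs from its cell average by at least $c2^{-k_r}$. For large $r$, (17) shows that half of this difference persists on a subcell of level $k_{r+1}$. Thus,
$$e_r\ge c\,4^{-k_r}2^{-Nk_{r+1}}\ge c\,2^{-3Nk_{r+1}},\qquad e^*_{r+2}\le C2^{-4Nk_{r+1}}=o(e_r).$$
Also, $\Psi_{r+3|G|}-\Psi_{r+2+3|G^*|}\ge\frac34\Psi_{r+3}$. By (18), for all sufficiently large $r$,
$$\log\frac{w_{G,r}Q_{G,r}}{w_{G^*,r+2}Q_{G^*,r+2}}\le-\tfrac14ne_r+(H_r-1)\log n-\tfrac34\Psi_{r+3},$$
where $H_r=CM_{r+2}$. The inequality $\log x\le x$ gives
$$H_r\log n\le\tfrac14ne_r+H_r\log(4H_r/e_r),$$
and the last term is $o(\Psi_{r+3})$. So, for some $r_0$ independent of $n$, the terms with $r\ge r_0$ contribute at most $n^{-1}\sum_re^{-\Psi_{r+3}/2}$ to $g_G/g_{G^*}$. Each of the remaining terms is exponentially small, by (18) and $e_r>0$. □

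The series (16) can be evaluated quickly. For any data, $Q_{G,r}\le M_r^n$ and $Q_{G,1}\ge n^{-C}$. For large $n$, omitting the terms with $\Psi_r>n^2$ therefore causes a relative error below $e^{-n}$. There remain $O(\log n)$ levels, each with $O(n)$ cells. For fixed $N$, all the posterior probabilities are obtained to this precision in $O(n\log n)$ arithmetic operations.

## 4. Concluding Remarks

We have determined when mixtures of histograms identify conditional independence. For the conditional scores (6) and (7), the exact condition on Hölder classes is $ds(s+t)+2t\ge d$, including the boundary. The condition does not depend on the size of the penalty, and it establishes the Hannan–Quinn principle for nonparametric networks with continuous variables. We have also given an explicit prior for which maximizing the posterior probability over all DAGs is strongly consistent under any prescribed modulus of continuity.

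The threshold belongs to the scores and not to the testing problem, as Theorem 4 and the tests in [9] show. The weights that remove it decrease so quickly that Theorem 4 is mainly of theoretical interest, whereas Theorem 1 concerns ordinary description length penalties. Some restriction on the density is unavoidable [5]. We have not determined whether the bounds (5) can be weakened without changing the threshold.

## Appendix: Proof of Proposition 3

We write $I,A,\Phi$ for $I_\kappa,A_\kappa,\Phi_\kappa$. It suffices to prove the claim along some further subsequence of any given subsequence, so we pass to subsequences freely. In particular, we assume that $j$ is nondecreasing in every coordinate.

**Step 1: The relevant coordinates.** Let $\mathcal A$ be the collection of all cells of $X$ that occur along the sequence. Each $a\in\mathcal A$ is eventually a union of current cells. Put $F_a(z)=P(X\in a\mid Z=z)$, which is continuous. Let $J$ be the set of continuous coordinates of $Z$ on which some $F_a$, $a\in\mathcal A$, depends.

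If $J$ were empty, $P(X\in a\mid Y,Z)$ would be a function of the discrete coordinates of $Z$, and $I$ would vanish. Thus, $1\le|J|\le d$.

For $i\in J$, we have $l_i\to\infty$. Indeed, $e_\kappa\to0$ and (8) show that $F_a$ is an $L^2$ limit of functions that are constant in $z_i$ on the intervals of level $l_i$. If $l_i$ stayed bounded along a subsequence, every $F_a$ would be both continuous and piecewise constant in $z_i$, and hence independent of $z_i$.

Put $q=\min_{i\in J}l_i\to\infty$. We may assume that a fixed index $i_0$ attains this minimum.

**Step 2: An upper bound on $I$.** For $r\ge q$, let $l^r$ be obtained from $l$ by replacing $l_i$ with $\max(l_i,r)$ for each $i\in J$. Then $l^q=l$, and
$$\rho_r:=\gamma_{l^r}/\gamma_l=\prod_{i\in J}2^{(r-l_i)_+}\le2^{(r-q)d}.$$
Let $\mathcal G_r$ be generated by the quantization of $Z$ at $l^r$, and let $\mathcal G_\infty$ be their limit. For current cells $a$ of $X$ and $b$ of $Y$, consider the martingales
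$$\varphi_r^a=\alpha P(X\in a\mid\mathcal G_r),\qquad\psi_r^b=\beta P(Y\in b\mid\mathcal G_r).$$
As functions of $z_J$, their limits are ratios of averages of $f_{XZ}$ or $f_{YZ}$ to averages of $f_Z$. The marginal $f_Z$ is Hölder with both exponents. By (5), the limits are $s$-Hölder and $t$-Hölder, respectively, with uniform constants. Hence,
$$|\varphi^a_r-\varphi^a_{r-1}|\le C2^{-rs},\qquad|\psi^b_r-\psi^b_{r-1}|\le C2^{-rt}.$$
By (8) and the orthogonality of martingale increments, we also have
$$\alpha^{-1}\sum_aE(\varphi^a_r-\varphi^a_{r-1})^2\le CA(l^r)\le C\rho_r\Phi .$$

Since $P(X\in a\mid Y,Z)=F_a(Z)$ is $\mathcal G_\infty$-measurable, the events $\{X\in a\}$ and $\{Y\in b\}$ are independent given $\mathcal G_\infty$. Therefore,
$$\Gamma^{ab}:=\alpha\beta\,\mathrm{Cov}(1_{X\in a},1_{Y\in b}\mid\mathcal G_q)=\sum_{r>q}E\big[(\varphi_r^a-\varphi_{r-1}^a)(\psi_r^b-\psi_{r-1}^b)\mid\mathcal G_q\big].$$
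The Kullback–Leibler divergence is at most the chi-squared divergence, so $I\le C(\alpha\beta)^{-1}\sum_{a,b}E(\Gamma^{ab})^2$. The inequalities of Minkowski and Jensen now give
$$\sqrt I\le C\sum_{r>q}2^{-rt}\min\big\{\sqrt{\rho_r\Phi},\,2^{-rs}\big\}.\tag{19}$$

**Step 3: A lower bound on $\Phi$.** Fix $a\in\mathcal A$ such that $F=F_a$ depends on $z_{i_0}$. Let $i\in J$ and $h=2^{-l_i}$. For each cell $v$ of the coordinates of $Z$ other than $i$, the function
$$F_v(z_i)=P(X\in a\mid Z_i=z_i,\ Z_{-i}\in v)$$
is $s$-Hölder with a uniform constant $H$. Interpolate each $F_v$ linearly between the multiples of $h$. This defines a function $\tilde F$ of $z$, and we put $\sigma_i=\partial_i\tilde F$. Since $q\to\infty$, the functions $\tilde F$ converge uniformly to $F$. By weak compactness in $L^2$,
$$\liminf\|\sigma_i\|\ge\|\partial_iF\|,\tag{20}$$
where the right side is infinite if the distributional derivative is not in $L^2$. It is nonzero for $i=i_0$.

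Refine coordinate $i$ alone into dyadic intervals of length $\delta\le h/2$, and call the resulting resolution $l'$. Within a cell of $l$, the conditional probabilities of $\{X\in a\}$ on the first and last subcells differ by at least $h|\sigma_i|-2H\delta^s$. One of them differs from the conditional probability on the whole cell by at least half of this amount. Each subcell occupies the fraction $\delta/h$ of the cell. Pinsker's inequality and (5) give
$$A(l')\ge c\,\frac\delta h\,\big\|(h|\sigma_i|-2H\delta^s)_+\big\|^2 .$$
Since $\gamma_l/\gamma_{l'}=\delta/h$, it follows that
$$\Phi\ge c\,\delta^2\big(\|\sigma_i\|-2H\delta^s/h\big)_+^2.\tag{21}$$
Take $i=i_0$, and let $\delta$ be the largest dyadic length with $\delta^s\le\epsilon h$, for a sufficiently small fixed $\epsilon\le1/2$. Then (20) and (21) imply
$$\Phi\ge c\,2^{-2q/s}.\tag{22}$$
Thus, $\Theta:=2^{2q/s}\Phi$ is bounded below, and (19) becomes
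$$\sqrt{I/\Phi}\le C\sum_{r>q}\min\big\{2^{-rt}\sqrt{\rho_r},\ \Theta^{-1/2}2^{q/s-r(s+t)}\big\}.\tag{23}$$

**Step 4: Strict inequality in (3).** We can choose $\mu>\max\{1,1/(s(s+t))\}$ with $\mu(d-2t)<d$. For $q<r\le\mu q$, the first entry of the minimum is at most $2^{(r-q)d/2-rt}$. The exponent is linear in $r$ and is at most $-cq$ at both $r=q$ and $r=\mu q$. These terms therefore sum to $O(q2^{-cq})$. For $r>\mu q$, the second entries sum to $O(2^{q/s-\mu q(s+t)})$. Both bounds tend to zero, as required.

**Step 5: Equality in (3).** Now $s<1$ and $d>2t$. Put
$$r^*=\frac q{s(s+t)}=\frac{qd}{d-2t},\qquad\Lambda=\max_{i\in J}l_i-q .$$
Then $r^*-q\to\infty$, and the $r$th term of (23) is at most
$$\min\big\{2^{-\min(\Lambda,\,r-q)/2}\,2^{(r-r^*)(d/2-t)},\ \ \Theta^{-1/2}\,2^{-(r-r^*)(s+t)}\big\}.$$
This is bounded by $C2^{-c|r-r^*|}$. If $\Lambda\to\infty$ or $\Theta\to\infty$ along a subsequence, it also tends to zero uniformly on every bounded range of $r-r^*$. The sum then tends to zero. It remains to show that $\Lambda$ and $\Theta$ cannot both be bounded.

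Suppose that they are. For each $i\in J$, we have $\Phi\le Ch^{2/s}$ with $h=2^{-l_i}$. Taking $\delta^s\asymp h$ in (21) shows that $\|\sigma_i\|$ is bounded. By (20), $F$ belongs to the Sobolev space $H^1$ as a function of $z_J$, for each value of the discrete coordinates.

Let $l^+$ be $l$ with $l_{i_0}=q$ increased by one, and let $E_l$ denote uniform averaging over cells. Then
$$2^q\|E_{l^+}F-E_lF\|\to\tfrac14\|\partial_{i_0}F\|>0.\tag{24}$$
For $C^1$ functions of $z_J$, this limit follows from the uniform continuity of the derivative. It extends to $H^1$ by density, because the left side is a seminorm bounded by $C\|\partial_{i_0}F\|$.

We finally pass from uniform averages to the conditional expectations $P_lF$ under the law of $Z$. Let $\bar f$ be $f_Z$ averaged, within each cell, over the coordinates outside $J$. Its oscillation on a cell is $O(2^{-qs})$, and
$$P_lF-E_lF=\frac{E_l\big[(F-E_lF)(\bar f-E_l\bar f)\big]}{E_l\bar f}.$$
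Poincaré's inequality gives $\|F-E_lF\|\le C2^{-q}$. Hence, $\|P_lF-E_lF\|=o(2^{-q})$, and the same holds for $l^+$. By (24) and Pinsker's inequality,
$$2\Phi\ge A(l^+)\ge c\,\|P_{l^+}F-P_lF\|^2\ge c\,2^{-2q}.$$
Since $s<1$, this forces $\Theta\to\infty$, which is a contradiction. □

## References

1. Suzuki, J. Consistency of learning Bayesian network structures with continuous variables: An information theoretic approach. *Entropy* **2015**, *17*, 5752–5770.
2. Krichevsky, R.E.; Trofimov, V.K. The performance of universal encoding. *IEEE Trans. Inf. Theory* **1981**, *27*, 199–207.
3. Ryabko, B. Compression-based methods for nonparametric prediction and estimation of some characteristics of time series. *IEEE Trans. Inf. Theory* **2009**, *55*, 4309–4315.
4. Hannan, E.J.; Quinn, B.G. The determination of the order of an autoregression. *J. R. Stat. Soc. B* **1979**, *41*, 190–195.
5. Sutherland, D.J. Conditional independence is not (quite) pointwise testable. **2026**, arXiv:2609.24221.
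6. Shah, R.D.; Peters, J. The hardness of conditional independence testing and the generalised covariance measure. *Ann. Stat.* **2020**, *48*, 1514–1538.
7. Neykov, M.; Balakrishnan, S.; Wasserman, L. Minimax optimal conditional independence testing. *Ann. Stat.* **2021**, *49*, 2151–2177.
8. Györfi, L.; Linder, T.; Walk, H. Lossless transformations and excess risk bounds in statistical inference. *Entropy* **2023**, *25*, 1394.
9. Boeken, P.; Skapinakis, E.; Genin, K.; Mooij, J.M. Topological criteria for hypothesis testing with finite-precision measurements. **2026**, arXiv:2601.13946.
10. Aragam, B. Greedy equivalence search for nonparametric graphical models. **2024**, arXiv:2406.17228.
11. Ghosal, S.; Lember, J.; van der Vaart, A. Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.* **2008**, *2*, 63–89.
12. Friedman, N.; Goldszmidt, M. Discretizing continuous attributes while learning Bayesian networks. In Proceedings of the 13th International Conference on Machine Learning, Bari, Italy, 1996; pp. 157–165.
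13. DeVore, R.A. Nonlinear approximation. *Acta Numer.* **1998**, *7*, 51–150.
14. Cooper, G.F.; Herskovits, E. A Bayesian method for the induction of probabilistic networks from data. *Mach. Learn.* **1992**, *9*, 309–347.
15. Agrawal, R. Finite-sample concentration of the multinomial in relative entropy. *IEEE Trans. Inf. Theory* **2020**, *66*, 6297–6302.
16. Manole, T.; Ramdas, A. Martingale methods for sequential estimation of convex functionals and divergences. *IEEE Trans. Inf. Theory* **2023**, *69*, 4641–4658.
17. Chickering, D.M. Optimal structure identification with greedy search. *J. Mach. Learn. Res.* **2002**, *3*, 507–554.
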